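\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{indentfirst}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}

\begin{document}

\title{\bf A direct proof of the characterization of action model equivalence
by generalized action emulation}
\author{Claude}
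\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two action models are equivalent when they produce bisimilar updates of every
Kripke model. For finite action models over an infinite set of propositions, Li
proved that this happens exactly when a generalized action emulation connects
them. That proof rests on earlier theorems about canonical Kripke models and
canonical action models.

We give a short, self-contained proof in the same setting. Take a model in which
every satisfiable formula holds somewhere. Let worlds that agree on the
subformulas of the preconditions share their successors, and mark each class of
such worlds with a fresh proposition. The emulation can be read off any
bisimulation between the two updates of this model.

The same model gives a short proof of Li's description of the smallest action
models equivalent to a given finite one.
\end{abstract}

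\section{Introduction}

An action model describes an exchange of information, and it acts on Kripke
models by the product update \cite{BMS}. Action models that are not bisimilar can
have the same effect on all Kripke models, so a weaker structural relation is
needed to recognize equivalence. Van Eijck, Ruan and Sadzik \cite{ERS} found one,
the parametrized action emulation, using a canonical Kripke model whose worlds
are the maximal consistent subsets of the closure of the preconditions. Sietsma
and van Eijck \cite{SvE} characterized equivalence by an emulation between
canonical action models. Li \cite{Li} introduced the generalized action
emulation, which assigns a formula to each pair of events. The main theorem of
that paper \cite[Theorem 1]{Li} says that two action models are equivalent iff
such an assignment exists. Here and below, action models are finite, there are
infinitely many propositions, and Kripke models satisfy no frame conditions.

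The hard direction is to obtain the formulas from the equivalence. In \cite{Li}
this is done by quoting Theorems 2, 3 and 6 of \cite{SvE} and then translating
between emulations, a step stated without proof in \cite[Remark 1]{Li}. One could
shorten that route by translating the parametrized emulation of \cite{ERS}
directly, but this still needs the canonical Kripke model and its theory. The
proof below uses only the definitions. It has no maximal consistent sets, no
existence lemma, no canonical action models and no intermediate emulation. We
test entailments in one fixed model, and apply the equivalence to a model with
\emph{the same worlds and more edges}. Every edge that the emulation must match
is then an edge that the bisimulation already matches.

Two ingredients are borrowed. Testing equivalence on a single model, with fresh
propositions that force bisimilar worlds to agree on the preconditions, is the
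idea of \cite{ERS,SvE}, which are the closest earlier work. Sharing successors is
a variant of filtration \cite[Section 2.3]{BRV} in which no quotient is taken.
Taking the quotient of our model would give their canonical model, and
Lemma~\ref{LemTruth} plays the role of its truth lemma. The easy direction is
proved as in \cite{Li}.

Li also describes the action models with the fewest events that are equivalent to
a given one \cite[Theorem 6]{Li}. The proof there depends on Theorems 1, 2 and 5
and Lemmas 9--11 of that paper. We obtain the same result from our model by
checking two bisimulations. We do not revisit the other results of \cite{Li}, on
restricted formula sets, propositional action emulation and complexity.

Section~\ref{SecPre} fixes the notation, and Section~\ref{SecGAE} contains the
whole proof of the main theorem. Section~\ref{SecMin} applies it to minimization.
Section~\ref{SecConc} shows by examples that fresh propositions and added edges
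are both needed.

\section{Preliminary definitions}
\label{SecPre}

The notation follows \cite{Li}. Fix a finite set $A$ of labels and a countably
infinite set $\cP$ of propositions.

\begin{definition}[Kripke model, modal language]
A Kripke model $\cM$ consists of a set of worlds, a valuation
$\Val^\cM(w)\subseteq\cP$ for each world $w$, a relation $\to_a^\cM$ on worlds
for each $a\in A$, and a set of actual worlds. The language $\cL$ is generated by
\[
\phi\Coloneqq\bot\mid p\mid\lnot\phi\mid\phi\lor\phi\mid\lozenge_a\phi
\qquad(p\in\cP,\ a\in A),
\]
with the usual abbreviations and the usual truth relation $\cM\vDash_w\phi$. We
write $\phi\vDash\psi$ if $\psi$ holds at every world of every model at which
$\phi$ holds.
\end{definition}

\begin{definition}[action model, update]
An action model $\cA$ consists of a finite set $E^\cA$ of events, a precondition
$\Pre^\cA(x)\in\cL$ for each event $x$, a relation $\to_a^\cA$ on events for each
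$a\in A$, and a set $E_0^\cA$ of actual events. The worlds of the update
$\cM\otimes\cA$ are the pairs $(w,x)$ with $\cM\vDash_w\Pre^\cA(x)$. Such a pair
has the valuation of $w$, and it is actual iff $w$ and $x$ are. There is an edge
$(w,x)\to_a(w',x')$ iff $w\to_a^\cM w'$ and $x\to_a^\cA x'$.
\end{definition}

\begin{definition}[bisimulation, equivalence]
A relation $R$ between the worlds of $\cM$ and $\cN$ is a bisimulation if
$R(w,v)$ implies that $w$ and $v$ have the same valuation, that each
$a$-successor of $w$ is related to an $a$-successor of $v$ (Zig), and conversely
(Zag). It witnesses $\cM\bis\cN$ if also each actual world of $\cM$ is related to
an actual world of $\cN$ (Zig0), and conversely (Zag0). Action models are
equivalent, written $\cA\equiv\cB$, if $\cM\otimes\cA\bis\cM\otimes\cB$ for every
Kripke model $\cM$.
\end{definition}

\section{Generalized action emulation}
\label{SecGAE}

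\begin{definition}[generalized action emulation, Definition 19 in \cite{Li}]
We write $\cA\leftrightarrows_G\cB$ if some map $\eta:E^\cA\times E^\cB\to\cL$
satisfies the following for all events $x,y$ and all $a\in A$.
\begin{description}
\item[Zig] If $x\to_a^\cA x'$, then
$\eta(x,y)\vDash\square_a\Bigl(\Pre^\cA(x')\to
\bigvee_{y':\,y\to_a^\cB y'}\bigl(\Pre^\cB(y')\land\eta(x',y')\bigr)\Bigr)$.
\item[Zag] If $y\to_a^\cB y'$, then
$\eta(x,y)\vDash\square_a\Bigl(\Pre^\cB(y')\to
\bigvee_{x':\,x\to_a^\cA x'}\bigl(\Pre^\cA(x')\land\eta(x',y')\bigr)\Bigr)$.
\item[Zig0] If $x\in E_0^\cA$, then
$\Pre^\cA(x)\vDash\bigvee_{y'\in E_0^\cB}\bigl(\Pre^\cB(y')\land\eta(x,y')\bigr)$.
\item[Zag0] If $y\in E_0^\cB$, then
$\Pre^\cB(y)\vDash\bigvee_{x'\in E_0^\cA}\bigl(\Pre^\cA(x')\land\eta(x',y)\bigr)$.
\end{description}
\end{definition}

For each satisfiable formula, choose a model in which it holds somewhere, and let
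$\cU$ be the disjoint union of these models. \emph{Entailments can be tested in
$\cU$}: if $\phi\nvDash\psi$, then $\phi\land\lnot\psi$ holds at some world of
$\cU$.

\begin{definition}[sharing successors]
Let $\Sigma\subset\cL$ be finite and closed under subformulas. For worlds of
$\cU$, write $w\approx v$ if they satisfy the same members of $\Sigma$. There are
finitely many classes $[w]$. Each is defined in $\cU$ by a conjunction
$\chi_{[w]}$ of members of $\Sigma$ and their negations. Give each class its own
proposition $p_{[w]}\notin\Sigma$. The model $\cU_\Sigma$ has the same worlds as
$\cU$, all of them actual, and
\[
w\to_a^{\cU_\Sigma}u'\ \text{ iff }\ u\to_a^{\cU}u'\text{ for some }u\approx w,
\qquad
\Val^{\cU_\Sigma}(w)\coloneqq\bigl(\Val^\cU(w)\cap\Sigma\bigr)\cup\{p_{[w]}\}.
\]
\end{definition}

\begin{lemma}\label{LemTruth}
Each member of $\Sigma$, and hence each Boolean combination of members, holds at
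the same worlds in $\cU_\Sigma$ as in $\cU$.
\end{lemma}
\begin{proof}
Use induction on the formula. Propositions and Boolean connectives are immediate.
For $\lozenge_a\phi\in\Sigma$,
\[
\cU_\Sigma\vDash_w\lozenge_a\phi
\iff\cU\vDash_u\lozenge_a\phi\text{ for some }u\approx w
\iff\cU\vDash_w\lozenge_a\phi.
\]
The first step uses the induction hypothesis and the definition of the edges, and
the second uses the definition of $\approx$.
\end{proof}

The equivalence of 1 and 2 below is Li's theorem. For it, take $\Sigma$ to be the
set of subformulas of the preconditions.

\begin{theorem}\label{TheMain}
Let $\cA$ and $\cB$ be finite action models whose preconditions are Boolean
combinations of members of a finite, subformula-closed set $\Sigma$. The
following are equivalent.
\begin{enumerate}
\item $\cA\leftrightarrows_G\cB$.
\item $\cA\equiv\cB$.
\item $\cU_\Sigma\otimes\cA\bis\cU_\Sigma\otimes\cB$.
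\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$. Given $\cM$, relate a world $(w,x)$ of $\cM\otimes\cA$ to a
world $(w,y)$ of $\cM\otimes\cB$ when $\cM\vDash_w\eta(x,y)$. Related worlds have
the same valuation. If they are related and $(w,x)\to_a(w',x')$, then Zig for
$\eta$ gives $y'$ with $y\to_a^\cB y'$ and
$\cM\vDash_{w'}\Pre^\cB(y')\land\eta(x',y')$. So $(w',y')$ is an $a$-successor of
$(w,y)$ related to $(w',x')$. In the same way, Zig0 for $\eta$ relates each actual
$(w,x)$ to an actual $(w,y)$. Zag and Zag0 are symmetric.

$2\Rightarrow3$ holds by definition.

$3\Rightarrow1$. By Lemma~\ref{LemTruth}, the preconditions may be evaluated in
$\cU$. Let $R$ witness 3. If $R((w,x),(v,y))$, then $p_{[w]}=p_{[v]}$, so
$w\approx v$. Therefore
\[
\eta(x,y)\coloneqq\bigvee\bigl\{\chi_{[w]}\bigm| R((w,x),(v,y))
\text{ for some }v\bigr\}
\]
is a finite disjunction whose definition is symmetric in $\cA$ and $\cB$. Since
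$\Pre^\cB(y)$ passes from $v$ to $w\approx v$, we also have
\begin{equation}\label{EqRead}
R((w,x),(v,y))\quad\Longrightarrow\quad\cU\vDash_w\Pre^\cB(y)\land\eta(x,y).
\end{equation}
We test the required entailments in $\cU$.
\begin{description}
\item[Zig0] Let $x\in E_0^\cA$ and $\cU\vDash_u\Pre^\cA(x)$. Then $(u,x)$ is
actual, so $R((u,x),(v,y))$ for some $v$ and some $y\in E_0^\cB$. By
\eqref{EqRead}, $\cU\vDash_u\Pre^\cB(y)\land\eta(x,y)$.
\item[Zig] Let $x\to_a^\cA x'$, $\cU\vDash_u\eta(x,y)$, $u\to_a^\cU u'$ and
$\cU\vDash_{u'}\Pre^\cA(x')$. By the definition of $\eta$, we have
$R((w,x),(v,y))$ for some $w\approx u$ and some $v$. In $\cU_\Sigma$ the world
$w$ has all the successors of $u$, so $(w,x)\to_a(u',x')$. Hence
$R((u',x'),(v',y'))$ for some $v',y'$ with $y\to_a^\cB y'$. By \eqref{EqRead},
$\cU\vDash_{u'}\Pre^\cB(y')\land\eta(x',y')$.
\end{description}
Zag0 and Zag follow by symmetry.
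\end{proof}

\section{Minimizing the event space under the action model equivalence}
\label{SecMin}

We use one more property of $\cU_\Sigma$. Worlds $w\approx v$ have the same
valuation and the same successors there, so in $\cU_\Sigma$ they agree on
\emph{all} formulas. This already gives the depth reduction that Li obtains from
\cite[Theorem 5]{Li}.

\begin{corollary}
Let $\cA\equiv\cC$ be finite action models, and let $\Sigma$ be the set of
subformulas of the preconditions of $\cA$. Then the preconditions of $\cC$ can be
replaced by Boolean combinations of members of $\Sigma$ without losing the
equivalence.
\end{corollary}
\begin{proof}
Form $\cC'$ by replacing each precondition $\phi$ of $\cC$ with
$\bigvee\{\chi_{[w]}\mid\cU_\Sigma\vDash_w\phi\}$. By the property above and
Lemma~\ref{LemTruth}, the two formulas hold at the same worlds of $\cU_\Sigma$.
Thus $\cU_\Sigma\otimes\cC'=\cU_\Sigma\otimes\cC\bis\cU_\Sigma\otimes\cA$, and
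Theorem~\ref{TheMain} gives $\cC'\equiv\cA$.
\end{proof}

Now fix a finite action model $\cA$. Let $k$ be the largest modal depth of its
preconditions, and $P$ the set of propositions in them. Up to logical
equivalence, the formulas over $P$ of depth at most $k$ form a finite Boolean
algebra \cite[Proposition 2.29]{BRV}. Let $\cE$ contain one such formula for each
atom of this algebra. Up to equivalence, these are the canonical formulas of
\cite{Moss} used in \cite{Li}.

\begin{definition}[regular version and its quotient, after \cite{Li}]
The events of $\cA^r$ are the pairs $(x,\xi)$ with $\xi\in\cE$ and
$\xi\vDash\Pre^\cA(x)$. Such a pair has precondition $\xi$ and is actual iff $x$
is. Put $(x,\xi)\to_a(x',\xi')$ iff $x\to_a^\cA x'$ and $\xi\land\lozenge_a\xi'$
is satisfiable. Let $\cD$ be the quotient of $\cA^r$ by its largest
precondition-preserving bisimulation, a class being actual if it contains an
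actual event.

For $d\in E^\cD$, let $\xi_d$ be its precondition, $\cQ_a(d)$ its set of
$a$-successors, and $\cR_a(d)$ the set of $d'\in E^\cD$ such that
$\xi_d\land\lozenge_a\xi_{d'}$ is satisfiable. Note that
$\cQ_a(d)\subseteq\cR_a(d)$.
\end{definition}

\begin{definition}[cover]
An action model $\cB$ is a cover of $\cD$ if there are sets
$c(y)\subseteq E^\cD$, for $y\in E^\cB$, such that
\begin{enumerate}
\item $E_0^\cD=\bigcup_{y\in E_0^\cB}c(y)$;
\item $\cQ_a(d)=\cR_a(d)\cap\bigcup_{y':\,y\to_a^\cB y'}c(y')$ whenever
$d\in c(y)$ and $a\in A$;
\item $\Pre^\cB(y)=\bigvee_{d\in c(y)}\xi_d$ for every $y$.
\end{enumerate}
\end{definition}

These are the three conditions of \cite[Theorem 6]{Li}, with the two halves of
the second written as one equation.

\begin{theorem}\label{TheMin}
Let $\cA$ be a finite action model and $\cD$ as above. Every cover of $\cD$ is
equivalent to $\cA$. Every finite action model equivalent to $\cA$ becomes a
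cover after a change of preconditions. Hence a cover with the fewest events has
the fewest events among all action models equivalent to $\cA$.
\end{theorem}
\begin{proof}
Let $\Sigma$ consist of the subformulas of the members of $\cE$ and of the
preconditions of $\cA$, and put $\cN\coloneqq\cU_\Sigma$. Let $\xi_w$ be the
member of $\cE$ true at $w$, in $\cU$ or equivalently in $\cN$. Every member of
$\cE$ occurs as some $\xi_w$, and $w\approx v$ iff $\xi_w=\xi_v$. For
$\xi\in\cE$,
\begin{equation}\label{EqEdge}
\xi_w\land\lozenge_a\xi\text{ is satisfiable}\iff
w\to_a^\cN w'\text{ for some }w'\text{ with }\xi_{w'}=\xi.
\end{equation}
Indeed, if the formula is satisfiable, it holds in $\cU$ at some $u\approx w$,
and $w$ inherits the successors of $u$. For the converse, it holds at $w$ in
$\cN$.

View $\cA^r$ and $\cD$ as Kripke models by giving each event with precondition
$\xi_w$ the valuation $\Val^\cN(w)$. Different preconditions get different
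valuations, so no two events of $\cD$ are bisimilar. By \eqref{EqEdge}, the map
$(w,x)\mapsto(x,\xi_w)$ witnesses $\cN\otimes\cA\bis\cA^r$. Hence
$\cN\otimes\cA\bis\cD$.

\emph{Covers are equivalent to $\cA$.} Let $\cB$ be a cover. Relate $(w,y)$ to
$d$ when $d\in c(y)$ and $\xi_d=\xi_w$. Related points have the same valuation.
By condition 3, $(w,y)$ is a world of $\cN\otimes\cB$ iff it is related to some
$d$. Condition 1 then gives Zig0 and Zag0. Suppose that $(w,y)$ is related to
$d$.
\begin{description}
\item[Zig] If $(w,y)\to_a(w',y')$, choose $d'$ related to $(w',y')$. Then
$d'\in\cR_a(d)\cap c(y')$ by \eqref{EqEdge}, so $d\to_a d'$ by condition 2.
\item[Zag] If $d\to_a d'$, condition 2 gives $y'$ with $y\to_a^\cB y'$ and
$d'\in\cR_a(d)\cap c(y')$. By \eqref{EqEdge}, $w\to_a^\cN w'$ for some $w'$ with
$\xi_{w'}=\xi_{d'}$. So $(w',y')$ is an $a$-successor of $(w,y)$ related to $d'$.
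\end{description}
Thus $\cN\otimes\cB\bis\cD\bis\cN\otimes\cA$, and $\cB\equiv\cA$ by
Theorem~\ref{TheMain}.

\emph{Equivalent models become covers.} Let $\cC\equiv\cA$, so that
$\cN\otimes\cC\bis\cD$. Write $\sim$ for bisimilarity between the points of these
two models, and put
\[
c(y)\coloneqq\{d\mid(w,y)\sim d\text{ for some }w\}.
\]
Each $(w,y)$ is bisimilar to at most one $d$, and then $\xi_w=\xi_d$. Worlds of
one class have the same valuation, successors and true formulas in $\cN$. So if
$d\in c(y)$, then $(w,y)\sim d$ for \emph{every} $w$ with $\xi_w=\xi_d$.

Each actual $d$ is bisimilar to an actual $(w,y)$. Conversely, if $y$ is actual
and $(w,y)\sim d$, then $(w,y)$ is bisimilar to an actual event, which must be
$d$. This is condition 1.

For condition 2, let $(w,y)\sim d$. Each $d'\in\cQ_a(d)$ is bisimilar to an
$a$-successor $(w',y')$ of $(w,y)$, so $d'\in\cR_a(d)\cap c(y')$. Conversely, let
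$y\to_a^\cC y'$ and $d'\in\cR_a(d)\cap c(y')$. By \eqref{EqEdge}, choose $w'$ with
$w\to_a^\cN w'$ and $\xi_{w'}=\xi_{d'}$. Then $(w',y')\sim d'$ and
$(w,y)\to_a(w',y')$. So $d$ has an $a$-successor bisimilar to $(w',y')$, which
must be $d'$.

Conditions 1 and 2 do not mention the preconditions of $\cC$. Redefining them by
condition 3 therefore gives a cover.
\end{proof}

\section{Conclusion and Discussion}
\label{SecConc}

For finite action models, both the characterization of equivalence and the
description of the smallest equivalent models follow from two changes to one
Kripke model: adding fresh propositions and adding edges. Li's theorem fails in
settings where either change is unavailable. Both examples below use a single
label.

\begin{remark}[fresh propositions]
Suppose that $\cP$ were finite. Let $\cA$ and $\cB$ each have an actual event
$e$, one other event $e'$, and the single edge $e\to e'$. In both, give $e$ the
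satisfiable precondition
$\phi=\square\bigwedge\cP\land\lozenge\lozenge\top\land\lozenge\square\bot$. Give
$e'$ the precondition $\lozenge\top$ in $\cA$ and $\square\bot$ in $\cB$. In
either update, every actual world has a successor, and all its successors are
dead ends with valuation $\cP$. Hence $\cA\equiv\cB$. But Zig0 and Zig would give
$\phi\vDash\square(\lozenge\top\to\square\bot)$, which is false.
\end{remark}

\begin{remark}[added edges]
Suppose that equivalence and entailment were both restricted to models in which
each world has at most one successor. Let $\cC_\phi$ have an actual event
$s_\phi$ with precondition $p$ and a loop, and an edge from $s_\phi$ to a second
event with precondition $\lnot p\land\phi$. Its update follows the path from a
world while $p$ holds, and keeps the first $\lnot p$-world iff $\phi$ holds
there. So the disjoint unions $\cC_q\sqcup\cC_{\lnot q}$ and
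$\cC_\top\sqcup\cC_\bot$ are equivalent on these models.

Assume that they had an emulation $\eta$. By Zig0, $\eta(s_q,y)$ holds at a
reflexive world with valuation $\{p\}$, for some $y\in\{s_\top,s_\bot\}$. This
formula has finite depth. It therefore holds at the root $w$ of any long enough
chain of worlds with valuation $\{p\}$, whatever final world we append. The proof
of $1\Rightarrow2$ then makes $(w,s_q)$ and $(w,y)$ bisimilar. They are not
bisimilar if the final world satisfies $\lnot p\land\lnot q$ when $y=s_\top$, or
$\lnot p\land q$ when $y=s_\bot$.
\end{remark}

\begin{thebibliography}{9}
\bibitem{BMS}
A.~Baltag, L.~S. Moss and S.~Solecki.
The logic of public announcements, common knowledge, and private suspicions.
In \emph{Proceedings of TARK VII}, pages 43--56, 1998.

\bibitem{ERS}
J.~van Eijck, J.~Ruan and T.~Sadzik.
Action emulation.
\emph{Synthese}, 185(Suppl.~1):131--151, 2012.

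\bibitem{SvE}
F.~Sietsma and J.~van Eijck.
Action emulation between canonical models.
\emph{Journal of Philosophical Logic}, 42(6):905--925, 2013.

\bibitem{Li}
J.~Li.
Determination of action model equivalence and simplification of action model.
arXiv:2207.03669, 2022.

\bibitem{BRV}
P.~Blackburn, M.~de Rijke and Y.~Venema.
\emph{Modal Logic}.
Cambridge University Press, 2001.

\bibitem{Moss}
L.~S. Moss.
Finite models constructed from canonical formulas.
\emph{Journal of Philosophical Logic}, 36(6):605--640, 2007.
\end{thebibliography}

\end{document}
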